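# A SHORT PROOF THAT MODIFIED BASE-STOCK POLICIES ARE OPTIMAL UNDER LIMITED CAPACITY AND DISCOUNTED COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federgruen and Zipkin showed that a modified base-stock policy minimizes expected discounted cost in the capacitated single-item inventory model, over both finite and infinite horizons. Their model has i.i.d. demands, backorders, linear production costs and a convex, continuously differentiable one-period cost, subject to growth and moment conditions. We derive their theorem from a single tangent-line inequality that covers all horizons at once. The proof uses no dynamic programming, and demand need not have a density. The same inequality leads to their results on the value functions and on the convergence of the base-stock levels.

**1. Introduction.** This paper revisits the model of Federgruen and Zipkin [4]. One item is produced at linear cost, at most $b$ units per period, to meet i.i.d. demands. Shortages are backordered, and holding and shortage costs are convex. The main theorem of [4] states that, under discounting, it is optimal in each period to bring stock as near to a critical number as the capacity allows. When the horizon is infinite, one number serves for all periods.

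Our aim is a simpler proof, under the assumptions of [4] (restated in §2). The idea is to price one extra unit, produced now and never offset by a later reduction. Along a base-stock path this price increases with the stock level, and we choose the critical number to make it zero. The policy then produces at capacity whenever the price is negative, and produces nothing whenever it is positive. By convexity, no other policy can do better.

The proof in [4] works through the finite-horizon dynamic programs and then invokes Bertsekas and Shreve [2]. The shortest earlier argument we know is the textbook form of this route (for the method see, e.g., Porteus [9]). It needs four steps: the validity of the dynamic programming recursion, the preservation of convexity under minimization, a passage to the limit in the recursion, and a verification that a policy attaining the limiting minimum is optimal. None of these steps occurs in our optimality proof, and the infinite-horizon case does not depend on the finite-horizon one. Janakiraman and Muckstadt [7] give another proof, for integer data, which splits the system into $b$ subsystems of unit capacity.

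The ingredients have precedents. Proving optimality by a tangent inequality and a change in the order of summation is the usual sufficiency argument for first-order conditions in convex control. See Bank and Riedel [1] and, for an uncapacitated procurement problem, Chiarolla, Ferrari and Stabile [3]. The shortfall process of §3 is familiar from Tayur [10] and Glasserman [5]. The closest work is that of Hernández-Hernández, Pérez and Yamazaki [6] and Noba, Pérez and Yamazaki [8] on bounded-rate control of Lévy processes. The continuous-time analogues of our monotone price and of our equation for the stationary critical number appear there. Those papers identify the price with the derivative of a candidate value function and then verify a Hamilton–Jacobi–Bellman inequality. Our observation is that, combined with the tangent inequality, the sign of the price suffices. No result of any of these papers is used below.

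§2 gives the model and an integrability bound. §3 defines the critical numbers, and §4 completes the proof of optimality. §5 shows that these numbers coincide with those of [4], and recovers the convergence and monotonicity results of that paper. §6 identifies all optimal stationary base-stock policies.

**2. Notation and assumptions.**

$D_t$ = demand in period $t=0,1,\dots$; these are independent copies of a random variable $D\ge0$.

$D^{(t)}=D_0+\dots+D_{t-1}$, with $D^{(0)}=0$.

$b$ = capacity, $0<b<\infty$.

$c$ = unit production cost, $c\ge0$.

$\alpha$ = discount factor, $0<\alpha<1$.

$x_t$ = stock at the start of period $t$.

$q_t$ = amount produced in period $t$, $0\le q_t\le b$.

$y_t=x_t+q_t$ = stock after production, so that $x_{t+1}=y_t-D_t$.

$G(y)$ = expected holding and shortage cost in a period with $y_t=y$.

$n$ = length of the horizon, $n\in\{1,2,\dots,\infty\}$, with $\infty\pm t=\infty$.

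ASSUMPTION 1. $G$ is nonnegative, convex and $C^1$. Both $G(y)$ and $cy+G(y)$ tend to $\infty$ as $|y|\to\infty$.

ASSUMPTION 2. $G(y)=O(|y|^\rho)$ as $|y|\to\infty$, for a positive integer $\rho$.

ASSUMPTION 3. $ED^\rho<\infty$.

These are the assumptions of [4], and they hold throughout. The further requirement in [4] that $D$ have a density is dropped.

A *policy* $\pi$ chooses each $q_t$ measurably with respect to $\mathcal F_t=\sigma(U,D_0,\dots,D_{t-1})$, where $U$ is a randomizing device independent of the demands. Its cost from $x_0=x$ and the minimal cost are

$$B_n(x\mid\pi)=E\sum_{t<n}\alpha^t[cq_t+G(y_t)],\qquad v_n(x)=\inf_\pi B_n(x\mid\pi).$$

The *modified base-stock rule* with critical number $S$ raises stock from $x$ to

$$\delta[S](x)=\operatorname{median}\{x,\,S,\,x+b\}.$$

This is continuous and nondecreasing in $(x,S)$. We also write $\delta[S]$ for the stationary policy that always uses this rule.

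Fix $r>0$. Under every policy with $|x_0|\le r$, the quantity $G(y_t)+|G'(y_t)|$ is at most

$$M_t=\max\{G(z)+|G'(z)|:\ |z|\le r+(t+1)b+D^{(t)}\}.$$

LEMMA 1. $\sum_t(t+1)\alpha^tEM_t<\infty$.

PROOF. Since $G$ is convex and nonnegative, $|G'(z)|\le G(z-1)+G(z+1)$. Hence $G(z)+|G'(z)|\le A(1+|z|^\rho)$ for some constant $A$. Also $E(D^{(t)})^\rho\le t^\rho ED^\rho$, so $EM_t$ grows at most polynomially in $t$. ∎

Thus all costs are finite. The lemma also supplies the domination needed for the interchanges of sums, limits and expectations below.

**3. The critical numbers.** Given numbers $S_1,S_2,\dots$ and $S_\infty$, let $\pi_n$ be the policy that uses $\delta[S_{n-t}]$ in period $t<n$. In particular, $\pi_\infty=\delta[S_\infty]$. Define the *price* of an extra unit at stock level $y$ by

$$p_n(y)=c+E\sum_{t<n}\alpha^tG'(y_t),\qquad y_0=y,\quad y_t=\delta[S_{n-t}](y_{t-1}-D_{t-1}).\tag{1}$$

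We want to arrange that $p_n(S_n)=0$. For finite $n$, the function $p_n$ involves only $S_1,\dots,S_{n-1}$, so this can be done recursively. For $n=\infty$, observe that the policy $\delta[S]$ started at $y_0=S$ has $y_t=S-W_t$, where the *shortfalls*

$$W_0=0,\qquad W_{t+1}=\max\{W_t+D_t-b,\,0\}$$

do not depend on $S$. Therefore $p_\infty(S_\infty)=\varphi(S_\infty)$, where

$$\varphi(y)=c+E\sum_{t=0}^\infty\alpha^tG'(y-W_t).$$

LEMMA 2. *Whatever the critical numbers, each of the functions $p_n$ and $\varphi$ is continuous and nondecreasing, and has a smallest zero.*

PROOF. For fixed demands, $y_t$ in (1) is a continuous, nondecreasing function of $y$ lying between $y-D^{(t)}$ and $y+tb$. So $p_n$ is nondecreasing, and it is continuous by dominated convergence. By monotone convergence,

$$p_n(\pm\infty)=c+G'(\pm\infty)\sum_{t<n}\alpha^t.$$

Assumption 1 gives $G'(-\infty)<-c\le0<G'(+\infty)$, so $p_n$ takes both signs. The same argument applies to $\varphi$, with $y-W_t$ in place of $y_t$. ∎

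From now on, $S_n$ is the smallest zero of $p_n$ for finite $n$, and $S_\infty$ is the smallest zero of $\varphi$. Thus

$$p_n\text{ is nondecreasing and }p_n(S_n)=0,\qquad 1\le n\le\infty.\tag{2}$$

**4. Optimality proof for finite and infinite horizons.**

THEOREM 1. *Under Assumptions 1–3, for each $n\le\infty$ the modified base-stock policy $\pi_n$ is optimal among all policies, from every initial stock $x$. In particular, the stationary policy $\delta[S_\infty]$ is optimal over the infinite horizon.*

PROOF. Run $\pi_n$ and any other policy $\pi$ from $x$ against the same demands. Write $(q_t,y_t)$ for the first and $(\tilde q_t,\tilde y_t)$ for the second, and put $\Delta_s=\tilde q_s-q_s$. Then $\tilde y_t-y_t=\sum_{s\le t}\Delta_s$. Since $G$ lies above its tangents,

$$
\begin{aligned}
B_n(x\mid\pi)-B_n(x\mid\pi_n)
&\ge E\sum_{t<n}\alpha^t\Big[c\Delta_t+G'(y_t)\sum_{s\le t}\Delta_s\Big]\\
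&=\sum_{s<n}\alpha^sE\Big[\Delta_s\Big(c+\sum_{s\le t<n}\alpha^{t-s}G'(y_t)\Big)\Big]\\
&=\sum_{s<n}\alpha^sE\big[\Delta_s\,p_{n-s}(y_s)\big].
\end{aligned}\tag{3}
$$

The sums may be exchanged by Lemma 1, because $|\Delta_s|\le b$. The last step conditions on $\mathcal F_s$, which determines $\Delta_s$ and $y_s$ and is independent of $(D_s,D_{s+1},\dots)$.

Now apply (2). If $p_{n-s}(y_s)<0$, then $y_s<S_{n-s}$, so $q_s=b$ and $\Delta_s\le0$. If $p_{n-s}(y_s)>0$, then $y_s>S_{n-s}$, so $q_s=0$ and $\Delta_s\ge0$. Every term in the last line of (3) is therefore nonnegative. ∎

**5. Value functions and limiting behavior.** Optimality is now established. This section derives the accompanying results of [4]. There the critical number is defined as the smallest minimizer of

$$J_n(y)=cy+G(y)+\alpha Ev_{n-1}(y-D),\qquad v_0=0.$$

Put $u_n(x)=p_n(\delta[S_n](x))$ for $n\ge1$, and $u_0=p_0=c$. A nondecreasing function commutes with the median, so (2) gives

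$$u_n(x)=\operatorname{median}\{p_n(x),\,0,\,p_n(x+b)\}.\tag{4}$$

Conditioning on $D_0$ in (1) gives

$$p_{n+1}(y)=c+G'(y)+\alpha E[u_n(y-D)-c].\tag{5}$$

Both formulas hold for $0\le n\le\infty$.

THEOREM 2. *For $1\le n\le\infty$:*

(a) *$v_n$ and $J_n$ are finite, convex and $C^1$, with $v_n'=u_n-c$ and $J_n'=p_n$.*

(b) *$v_n(x)=-cx+\min\{J_n(y):x\le y\le x+b\}$, and $y=\delta[S_n](x)$ attains the minimum.*

PROOF. (a) By Theorem 1, $J_n(y)-cy$ is the cost, from $y$, of producing nothing in period $0$ and then following $\pi_{n-1}$. So $J_n$ is finite, as is $v_n$.

In (3), let the second policy be $\pi_n$ started from another point $\tilde x$. This adds $\tilde x-x$ to each difference $\tilde y_t-y_t$, and so adds $(\tilde x-x)[u_n(x)-c]$ to the right side. The other terms remain nonnegative. Hence

$$v_n(\tilde x)\ge v_n(x)+(\tilde x-x)[u_n(x)-c].$$

Apply this with $n-1$ in place of $n$ (it is trivial for $v_0$) at the points $\tilde y-D$ and $y-D$. Together with (5) and the convexity of $G$, it yields

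$$J_n(\tilde y)\ge J_n(y)+(\tilde y-y)p_n(y).$$

A function with a supporting line of continuously varying slope at every point is convex and $C^1$, and that slope is its derivative.

(b) Separating period $0$ from the rest gives $v_n(x)=B_n(x\mid\pi_n)=-cx+J_n(\delta[S_n](x))$. By (a) and (2), $S_n$ minimizes the convex function $J_n$. The point of $[x,x+b]$ nearest to $S_n$ therefore minimizes $J_n$ on that interval. ∎

THEOREM 3. (a) *For finite $n\ge1$, $v_n'\le v_{n-1}'$ and $J_{n+1}'\le J_n'$ on $(-\infty,S_n]$.*

(b) *$S_n\uparrow S_\infty$. For every $n\le\infty$, $S_n$ is the smallest minimizer of $J_n$.*

(c) *$v_n\uparrow v_\infty$ pointwise, and $v_\infty(x)\to\infty$ as $|x|\to\infty$.*

(d) *For every $n\le\infty$, both $v_n(x)$ and $S_n$ are nonincreasing in $b$.*

PROOF. (a) Let $h_n=\min\{p_n,0\}$. By (4), $u_n(x)\ge h_n(x+b)$, with equality when $n\ge1$ and $x\le S_n$. Using (5) and $D\ge0$, we obtain for $n\ge1$ and $k\ge0$

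$$h_n\le h_k\text{ on }\mathbb R\quad\Longrightarrow\quad u_n\le u_k\text{ and }p_{n+1}\le p_{k+1}\text{ on }(-\infty,S_n].\tag{6}$$

If in addition $p_{k+1}(S_n)\ge0$, then $h_{k+1}$ vanishes to the right of $S_n$, and so $h_{n+1}\le h_{k+1}$ on all of $\mathbb R$. This extra condition holds for $n=k+1$ by (2). It holds for $n=\infty$ because (6) then gives $p_{k+1}(S_\infty)\ge p_\infty(S_\infty)=0$. Since $h_0=0$, induction on $k$ in each of these two cases yields

$$h_0\ge h_1\ge h_2\ge\dots\ge h_\infty.\tag{7}$$

Part (a) is now (6) with $k=n-1$.

(b) Let $S'$ be the smallest zero of $p_\infty$. By (7) and (2), $S_1\le S_2\le\dots\le S'\le S_\infty$. Put $\bar S=\lim S_n$, and let $n\to\infty$ in the equation $p_n(S_n)=0$. For fixed $t$ the numbers $S_n,\dots,S_{n-t}$ all tend to $\bar S$, so $y_t$ in (1) tends to $\bar S-W_t$. Dominated convergence gives $\varphi(\bar S)=0$, whence $S_\infty\le\bar S$. Thus $\bar S=S'=S_\infty$. So each $S_n$, $n\le\infty$, is the smallest zero of $p_n=J_n'$.

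(c) Costs are nonnegative, so $v_n\le v_{n+1}\le v_\infty$. Continuing $\pi_n$ in any way after its last period shows that

$$v_\infty(x)\le v_n(x)+\sum_{t\ge n}\alpha^t(cb+EM_t),$$

and this tail tends to $0$ by Lemma 1. Finally, $v_\infty(x)\ge\min\{G(y):x\le y\le x+b\}$, which tends to $\infty$ with $|x|$.

(d) Raising $b$ enlarges the set of policies, so $v_n(x)$ cannot increase. The median is nondecreasing in each argument, and $p_n$ is nondecreasing in $y$. Induction on (4) and (5) therefore shows that $p_n(y)$ is nondecreasing in $b$ for finite $n$. Its smallest zero is then nonincreasing in $b$, and (b) extends this to $n=\infty$. ∎

Theorem 6 of [4] says "nondecreasing" for $S_\infty$. Its proof, through Theorem 3(b) of that paper, gives the direction stated in (d).

**6. The optimal stationary base-stock policies.** Define

$$\Phi(S)=cS+E\sum_{t=0}^\infty\alpha^tG(S-W_t).$$

This function is convex, and $\Phi'=\varphi$ by dominated convergence.

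THEOREM 4. *The policy $\delta[S]$ is optimal over the infinite horizon, from every initial stock, if and only if $\varphi(S)=0$, that is, if and only if $S$ minimizes $\Phi$.*

PROOF. The case $n=\infty$ of Theorem 1 used only that $S_\infty$ is a zero of $\varphi$. This proves sufficiency.

Conversely, when $x\le S\le x+b$, the policy $\delta[S]$ has $y_t=S-W_t$, $q_0=S-x$ and $q_{t+1}=W_t+D_t-W_{t+1}$. Hence

$$B_\infty(x\mid\delta[S])=-cx+\Phi(S)+K,\tag{8}$$

where $K$ depends on neither $x$ nor $S$. If $\delta[S]$ is optimal from $x=S-b/2$, then $S$ minimizes $\Phi$ over $[S-b/2,\,S+b/2]$, so $\varphi(S)=0$. ∎

Theorem 7 of [4] states that an optimal critical number must minimize $(1-\beta)cS+H(S)$. Here $H(S)$ is the expected discounted cost of one cycle of $\delta[S]$ from $S$ back to $S$, and $\beta=E\alpha^T$, with $T$ the length of the cycle. Regeneration gives $H(S)=(1-\beta)B_\infty(S\mid\delta[S])$. By (8), the function in question is therefore $(1-\beta)[\Phi(S)+K]$. Theorem 4 thus recovers that necessary condition and shows that it is also sufficient.
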